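\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\hb}{\mathrm{h}}
\newcommand{\Lk}{\mathrm{L}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
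\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Two-Cluster Matrix-Vector Multiplication with Asymptotically Optimal Leakage for Very Sparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a chief who outsources the product of a private sparse matrix and a public vector to two non-communicating clusters. One cluster must learn nothing. The other has $N_2$ workers with $\alpha$ tasks each, of whom $z$ may collude and $\alpha-1$ may fail. The scheme of Xhemrishi, Bitar and Wachter-Zeh reveals to a coalition a fraction $\min\{\alpha z/N_2,1\}$ of the leakage of their sparse one-time pad. With the same number and size of tasks, we replace $\alpha z$ in this fraction by $\max\{0,\alpha z-(\alpha-1)(N_2-\alpha)\}$. We prove that the new fraction is optimal among linearly decodable schemes in which the chief keeps at most a short key. The results are asymptotic: the field and the clusters are fixed, the matrix has i.i.d.\ entries of density $\delta\to0$ and at least $1/\delta$ rows, and the allowed task density tends to zero but is at least $\delta^c$, for a small constant $c>0$. If $\alpha z<(\alpha-1)(N_2-\alpha)$, then tasks of density $\delta^c$ leak only $\exp(-\delta^{-c})$ per entry. If $\alpha\ge2$ and $z$ are fixed, while $N_2$ and the number of rows grow polynomially in $1/\delta$, then exponentially small leakage is possible at density $\delta^{1-\eta}$ for any fixed $\eta>0$.
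\end{abstract}

\section{Introduction}

Many learning algorithms multiply one large data matrix by a long sequence of vectors. The owner of the matrix, called the chief, can hand these products to workers. It then has to cope with workers that answer late or never, called stragglers, and with workers that try to learn the data. Erasure codes address the first difficulty~\cite{Lee}, and secret sharing addresses both~\cite{Shamir,FY}.

The work of a worker is governed by the number of non-zero entries it receives. Classical secret shares are uniformly distributed, so a sparse input becomes a dense task. Xhemrishi, Bitar and Wachter-Zeh~\cite{XBW} proposed to accept some leakage in exchange for sparse tasks. They use an untrusted cluster, which must learn nothing, and a partly trusted cluster of $N_2$ workers with $\alpha$ tasks each. Their main theorem gives a scheme for an $m\times n$ matrix that tolerates $\alpha-1$ stragglers in the latter cluster and leaks
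\begin{equation}\label{eq:old}
\min\Big\{\frac{\alpha z}{N_2},1\Big\}\,mn\,\Lk(p)
\end{equation}
to the worst coalition of $z$ of its workers. Here $\Lk(p)$ is the leakage per entry of a one-time pad of sparsity $p$.

In~\eqref{eq:old}, additional tasks can only harm privacy. We show that for very sparse inputs the same redundancy can be used to hide the positions of the non-zero entries, and we determine to first order how much it can hide.

\textit{Related work:} The distribution of the sparse pad is optimized in~\cite{XEB}. Sparse polynomial shares for non-colluding workers are constructed in~\cite{EXWB}. The journal paper~\cite{BEWX} develops these results, and for two clusters with collusion it retains the pad of~\cite{XBW}. Sparse encodings without privacy are studied in~\cite{DR}, and~\cite{DRLB} combines such encodings with sparse noise against non-colluding workers. In these private schemes the noise is drawn entry by entry, and sparser noise means more leakage. To our knowledge,~\eqref{eq:old} is the best guarantee stated so far for sparse tasks in the two-cluster model.

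Our tools come from other areas. The construction can be read as a transposed form of private information retrieval with preprocessing~\cite{BIM,HR}, in which the cells probed by a server become the support of a task. Additive sharing of an index goes back to~\cite{CGKS}, and sharing a sparse vector one point at a time is familiar from distributed point functions~\cite{BGIK}. Lemma~\ref{lem:split} uses Hamming balls around shares, in the spirit of~\cite{HR}. Its proof is a counting argument of the kind used to show that matrices are not rigid~\cite{AW,DE}, and is related to the rate amplification of~\cite{CY}. Assigning to each coalition a polynomial that vanishes on it is taken from share conversion~\cite{CDI}. Section~\ref{sec:many} uses lifted codes~\cite{GKS} and the queries along curves of~\cite{LN}.

\textit{Contributions and organization:} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hide} splits a sparse matrix into a low-rank part and sparse parts whose supports are hidden. Section~\ref{sec:scheme} proves the main result, Theorem~\ref{thm:main}, which replaces the factor in~\eqref{eq:old} by $\kappa+o(1)$, where
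\begin{equation}\label{eq:kappa}
\begin{split}
b&\triangleq\max\{0,\ \alpha z-(\alpha-1)(N_2-\alpha)\},\\
\kappa&\triangleq\min\{b/N_2,\,1\}.
\end{split}
\end{equation}
It also gives a matching lower bound for linear decoding with a short key. The theorem concerns a fixed field, fixed clusters, input density $\delta\to0$, at least $1/\delta$ rows, and task density $\rho\to0$ with $\rho\ge\delta^c$.

The factor $\kappa$ is strictly smaller than the one in~\eqref{eq:old} whenever $\alpha\ge2$ and $z\le N_2-\alpha$. For example, take $N_2=100$ and $\alpha=10$. The factor in~\eqref{eq:old} equals one as soon as $z\ge10$, whereas our leakage per entry is at most $\exp(-\delta^{-c})$ for every $z\le80$.

The constant $c$ is explicit but very small, and we claim no gain at moderate sparsity, such as the value $0.93$ plotted in~\cite{XBW}. Theorem~\ref{thm:many} brings the exponent arbitrarily close to its limit of one, for fixed $\alpha\ge2$ and $z$, when the cluster and the number of rows grow polynomially in $1/\delta$.

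\section{Preliminaries}\label{sec:prelim}

\emph{Notation:} Bold letters stand for matrices and vectors, whether random or not. We write $[a]=\{1,\dots,a\}$, and $\be_y$ is the unit vector indexed by $y$. The characteristic of $\F_q$ is $\chi$. Entropy $\Ent$, binary entropy $\hb$, divergence $\KL$ and mutual information $\I$ are in nats. Asymptotic notation refers to $\delta\to0$, and its constants may depend on the parameters declared fixed.

\begin{definition}
The \emph{density} of a random matrix is the expected fraction of its entries that are non-zero.
\end{definition}

For i.i.d.\ entries this is one minus the sparsity level of~\cite{XBW}. The entries of our tasks will not be i.i.d.

\emph{System model:} We use the model of~\cite{XBW}. The entries of $\bA\in\F_q^{m\times n}$ are independent. Each is zero with probability $1-\delta$, and otherwise uniform on $\F_q\setminus\{0\}$. The chief wants $\bA\bx$ for a public $\bx\in\F_q^n$. A task is a matrix, and the response to it is its product with $\bx$. The workers are honest but curious and form two clusters that do not communicate.
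\begin{enumerate}
\item \emph{Untrusted cluster:} Each of $N_1$ workers receives $\alpha'\le N_1$ tasks of size $(m/N_1)\times n$. The collection $\bT^u$ of these tasks must satisfy $\I(\bA;\bT^u)=0$.
\item \emph{Partly trusted cluster:} Each of $N\triangleq N_2$ workers receives $\alpha\le N$ tasks of size $(m/N)\times n$. Let $\bT_\cZ$ be the tasks held by $\cZ\subseteq[N]$. The \emph{leakage} is $\varepsilon=\max_{|\cZ|=z}\I(\bA;\bT_\cZ)$, where $1\le z\le N$.
\item \emph{Stragglers:} A worker answers its tasks in order and may stop at any time. A full straggler answers none.
\end{enumerate}

The chief may keep a private key $W$, which may depend on $\bA$ and on the tasks. A set of tasks, stacked into a matrix $\bT$, \emph{decodes} if $\bA=\bD\bT$ with probability one for a matrix $\bD$ determined by $W$. A scheme has \emph{thresholds} $(K^u,K^t)$ if the answered tasks decode whenever $K^u$ and $K^t$ responses have arrived from the two clusters. It has \emph{density} $\rho$ if every task has density at most $\rho$. Neither the scheme of~\cite{XBW} nor those in our theorems use a key. We allow one to strengthen the lower bound.

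\emph{The sparse pad:} In~\cite{XBW}, the untrusted cluster receives a matrix $\bB$ that is independent of $\bA$. Its entries are i.i.d., zero with probability $p$ and otherwise uniform on $\F_q\setminus\{0\}$. The other cluster receives $\bR=\bB-\bA$, and $\Lk(p)\triangleq\I(\bA;\bR)/(mn)$. Cyclic replication of row blocks gives the leakage~\eqref{eq:old} and the thresholds
\begin{equation}\label{eq:oldK}
\alpha'N_1-\tbinom{\alpha'+1}{2}+1,\qquad \alpha N-\tbinom{\alpha+1}{2}+1 .
\end{equation}

We need two elementary bounds. Let $a$ and $Y$ be finite random variables. Since $\I(a;Y)\le\mathbb{E}_a\KL(P_{Y|a}\|P_{Y|a=0})$,
\begin{equation}\label{eq:up}
\I(a;Y)\le\Pr\{a\ne0\}\,\max_y\ln\frac1{\Pr\{Y=y\mid a=0\}}.
\end{equation}
If $F$ is binary and $\Pr\{a\ne0\}=\delta$, then
\begin{align}
\I(a;F)&\ge\delta\,\KL(P_{F|a\ne0}\|P_F)\label{eq:kl}\\
&\ge\delta\Pr\{F=1\mid a\ne0\}\ln\frac1{\Pr\{F=1\}}-\delta\ln2.\label{eq:low}
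\end{align}
Let $a$ be an entry of $\bA$, $Y$ the corresponding entry of $\bR$, and $F$ the indicator of $Y\ne0$. For $p=1-\rho$ and $\delta\le\rho\le1/2$, the two bounds place $\Lk(p)/\delta$ between $(1-\rho)\ln\frac1{\delta+\rho}-\ln2$ and $\ln(q/\rho)$. Hence
\begin{equation}\label{eq:L}
\Lk(1-\rho)=(1+o(1))\,\delta\ln(1/\rho)\quad\text{if }\delta\le\rho\to0 .
\end{equation}

\emph{Coding tools:} We work over an extension $\F=\F_{q^\nu}$ of constant degree $\nu$. After choosing a basis, $\nu$ rows over $\F_q$ form one row over $\F$. This identification commutes with multiplication by $\bx$. Passing to $\F$ multiplies the density by at most $\nu$, and passing back does not increase it.

To \emph{spread} a matrix over a cluster of $N_i$ workers, we cut it into $N_i$ row blocks and encode them with a Reed--Solomon code, one symbol per task. Any $N_i$ tasks recover the matrix. The density grows by a factor of at most $N_i$.

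To \emph{share $k$ secrets with privacy $t$}~\cite{Shamir,FY}, we draw a uniform polynomial of degree less than $k+t$ that takes the secrets as values at $k$ fixed points. The shares are its values at further distinct points. Any $t$ shares are jointly uniform whatever the secrets are, and any $k+t$ shares determine the secrets linearly. Matrices are shared entry by entry, with independent randomness.

\section{Hiding the Support of a Sparse Matrix}\label{sec:hide}

The sparse pad leaks because a non-zero entry of $\bA$ almost always causes a non-zero entry of $\bR$ in the same position. We instead regard a position as a group element and split it into additive shares. The first lemma shows that, modulo a fixed subspace of small dimension, an entry can be moved from its position to small neighborhoods of the shares.

Fix an integer $\Lambda\ge2$ and put
\begin{equation}\label{eq:gamma}
\cG_0=\F_\chi^{4\Lambda},\qquad M_0=|\cG_0|,\qquad\gamma=\frac1{3M_0\ln M_0}.
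\end{equation}

\begin{lemma}\label{lem:split}
Let $d\ge1$, $\cG=\cG_0^d$ and $M=|\cG|$. There are a subspace $\cV\subseteq\F^\cG$ and a set $\cB\subseteq\cG$, with $\dim\cV\le M^{1-\gamma}$ and $|\cB|\le M^{1-\gamma}$, that have the following property. Whenever $P=Q_0+\dots+Q_{\Lambda-1}$ in $\cG$, the vector $\be_P$ is the sum of an element of $\cV$ and of $\Lambda$ vectors supported on $Q_0+\cB,\dots,Q_{\Lambda-1}+\cB$, respectively.
\end{lemma}

\begin{proof}
Put $\mu=d/M_0$, so that $M^{-\gamma}=\exp(-\mu/3)$. Let $\cB$ consist of the $y\in\cG_0^d$ with $y_j=0$ for more than $2\mu$ indices $j\in[d]$. For uniform $y$, the number of such indices is binomial with mean $\mu$. The Chernoff bound gives $|\cB|/M\le\exp(-\mu/3)$.

The linear map $\F^{\cG_0}\to\F^{4\Lambda}$ given by $\be_y\mapsto y$ is onto, so its kernel $\cV_0$ has codimension $4\Lambda$. Extend a basis of $\cV_0$ to a basis of $\F^{\cG_0}$. The $d$-fold tensor products of these vectors form a basis of $\F^\cG$. Let $\cV$ be spanned by those products that have at most $2\Lambda\mu$ factors outside $\cV_0$. In a uniformly chosen product, the number of such factors is binomial with mean $4\Lambda\mu$. The Chernoff bound gives $\dim\cV/M\le\exp(-\Lambda\mu/2)\le\exp(-\mu/3)$.

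For $j\in[d]$, set $\boldsymbol u_j=\sum_l\be_{Q_{l,j}}$ and $\boldsymbol v_j=\be_{P_j}-\boldsymbol u_j$. Then $\boldsymbol v_j\in\cV_0$, because $P_j=\sum_lQ_{l,j}$. Expand
\[
\be_P=(\boldsymbol u_1+\boldsymbol v_1)\otimes\dots\otimes(\boldsymbol u_d+\boldsymbol v_d).
\]
A term with at most $2\Lambda\mu$ factors $\boldsymbol u_j$ lies in $\cV$. Let $y$ be in the support of any other term. Then $y_j\in\{Q_{0,j},\dots,Q_{\Lambda-1,j}\}$ for more than $2\Lambda\mu$ indices $j$. So $y$ agrees with some $Q_l$ at more than $2\mu$ indices, that is, $y\in Q_l+\cB$. The sum of these other terms is therefore supported on $\bigcup_l(Q_l+\cB)$, and it splits as required.
\end{proof}

We now apply the lemma to all non-zero entries at once. Let $\bX=(\bX_1,\dots,\bX_k)$ consist of $k$ matrices of size $\tau\times n$, where $M$ divides $\tau$. We view $\bX$ as one array with entries in $\F^k$. Cut every column into \emph{segments} of $M$ entries, each indexed by $\cG$. Put
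\begin{equation}\label{eq:theta}
\theta=M^{-\gamma/2},\qquad w=\lceil1/\theta\rceil .
\end{equation}
A segment is \emph{heavy} if more than $w$ of its entries are non-zero, and \emph{light} otherwise.

\begin{lemma}\label{lem:dec}
There is a fixed matrix $\bPsi$ with $\tau$ rows and at most $\theta^2\tau$ columns for which the following holds. From any $\bX$ one can generate random sets $\Omega_0,\dots,\Omega_{\Lambda-1}\subseteq[\tau]\times[n]$, called masks, arrays $\bS_l$ supported on $\Omega_l$, and an array $\bC$, such that
\begin{equation}\label{eq:dec}
\bX=\bS_0+\dots+\bS_{\Lambda-1}+\bPsi\bC
\end{equation}
and:
\begin{enumerate}
\item[(a)] the law of $(\Omega_1,\dots,\Omega_{\Lambda-1})$ does not depend on $\bX$;
\item[(b)] the joint law of any $\Lambda-1$ masks depends on $\bX$ only through the set of heavy segments;
\item[(c)] each mask contains at most $2\theta M$ positions of each segment, except that $\Omega_0$ contains every heavy segment entirely.
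\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bPsi$ be block diagonal, with a basis of $\cV$ as the columns of each of its $\tau/M$ blocks. We treat the segments independently.

Write a light segment as $\sum_{i=1}^wa_i\be_{P^i}$ with $a_i\in\F^k$, adding terms with $a_i=0$ if necessary. For each $i$, independently draw a uniform tuple $(Q^i_0,\dots,Q^i_{\Lambda-1})$ with sum $P^i$. On this segment let $\Omega_l=\bigcup_i(Q^i_l+\cB)$. This set has at most $w\theta^2M\le2\theta M$ elements. Multiplying the decompositions of Lemma~\ref{lem:split} by $a_i$ and adding them gives~\eqref{eq:dec} on the segment.

On a heavy segment, draw the masks as for the zero segment and then enlarge $\Omega_0$ to the whole segment. There, let $\bS_0$ equal $\bX$ and let all other terms be zero.

Any $\Lambda-1$ members of a tuple $(Q^i_l)_l$ are independent and uniform, whatever $P^i$ is. This proves (a) and (b).
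\end{proof}

The array $\bC$ may be dense and may reveal much about $\bX$. It has few rows, however, so we can afford to protect it by classical secret sharing.

\section{Coded Computing with Asymptotically Optimal Leakage}\label{sec:scheme}

Let $b$ and $\kappa$ be as in~\eqref{eq:kappa}, and put
\[
K\triangleq\min\{\alpha(N-\alpha+1),\ N+\alpha z+1\}.
\]
We describe the scheme for $\alpha\ge2$ and $z\le N-\alpha$. The other parameters are handled in the proof of Theorem~\ref{thm:main}. Put $v=\alpha z-b$. Since $\alpha(N-\alpha+1)=N+(\alpha-1)(N-\alpha)$, we have
\begin{equation}\label{eq:K}
b\le z,\qquad K\ge\max\{N+1,\ \alpha z+1,\ N+v\}.
\end{equation}
On a first reading one may take $b=0$, which removes the direct blocks, the parities and Step~2 below.

\subsection{Construction and assignment of the tasks}

We use $\Lambda=1+\binom Nz$ masks. One is indexed by $0$, and the others by the sets $\cZ\subseteq[N]$ of size $z$. Let $M$ be the largest power of $M_0$ not exceeding $\delta^{-1/2}$, and let $c=\gamma/5$. By~\eqref{eq:theta},
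\begin{equation}\label{eq:scale}
\theta=\Theta(\delta^{\gamma/4})=o(\delta^c),\qquad w=\Theta(\delta^{-\gamma/4}).
\end{equation}
The degree $\nu$ is a sufficiently large constant. We assume that $m\ge1/\delta$ is a multiple of $\nu N_1N$ and that $\delta$ is small. Over $\F$, the matrix $\bA$ has $\bar m=m/\nu$ rows. Cut it into $Nz$ blocks of height
\[
\tau=M\Big\lfloor\frac{(1-\theta)\bar m}{NzM}\Big\rfloor
\]
and a remainder $\bA'$ with $m'=\bar m-Nz\tau$ rows. Since $M/\bar m=O(\delta^{1/2})=o(\theta)$, we have $\theta\bar m\le m'\le2\theta\bar m$.

Call $Nb$ of the blocks \emph{direct} and denote them by $\bY_1,\dots,\bY_{Nb}$. Denote the other blocks by $\bX_1,\dots,\bX_{k_0}$, where $k_0=N(z-b)$. Append the parities
\begin{equation}\label{eq:par}
\bX_{k_0+j}=\sum_{i=1}^{Nb}\Gamma_{j,i}\bY_i,\qquad j\in[(\alpha-1)b].
\end{equation}
The fixed matrix $\bGam$ is chosen in the analysis. Let $k=k_0+(\alpha-1)b$, and apply Lemma~\ref{lem:dec} to $\bX=(\bX_1,\dots,\bX_k)$. All random choices in the following steps are made independently.

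\emph{Step 1 (coded blocks):} Fix points $\beta_1,\dots,\beta_k\in\F$ and $v$ further points for every partly trusted worker, all distinct. We define polynomials of degree less than $k+zv$ with coefficients in $\F^{\tau\times n}$.
\begin{itemize}
\item At each position of $\Omega_0$, the polynomial $f_0$ shares the $k$ components of $\bS_0$, placed at $\beta_1,\dots,\beta_k$, with privacy $zv$. At all other positions it is zero.
\item For each $\cZ$, draw $\bB_\cZ$ uniformly among the arrays with entries in $\F^k$ that are supported on $\Omega_\cZ$. Let $f_\cZ$ be the unique polynomial that vanishes at the $zv$ points of the workers in $\cZ$ and satisfies $(f_\cZ(\beta_j))_{j\in[k]}=\bS_\cZ+\bB_\cZ$.
\end{itemize}
Put $f=f_0+\sum_\cZ f_\cZ$ and $(\bB_1,\dots,\bB_k)=\sum_\cZ\bB_\cZ$. By~\eqref{eq:dec},
\begin{equation}\label{eq:f}
f(\beta_j)=\bX_j+\bB_j-\bPsi\bC_j,\qquad j\in[k].
\end{equation}
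Every partly trusted worker receives the values of $f$ at its $v$ points.

\emph{Step 2 (direct blocks):} Let $\rho$ be the allowed density and $\rho'=\rho/(2N_1)$. Draw a polynomial $g$ of degree less than $zb$ with coefficients in $\F^{\tau\times n}$ as follows. Independently at each position, the $zb$ coefficients are jointly uniform with probability $\rho'$, and all zero otherwise. Fix distinct $\zeta_1,\dots,\zeta_{Nb}\in\F$. Deal out the $Nb$ blocks $\bY_i+g(\zeta_i)$, giving $b$ to each partly trusted worker.

Each of these workers now has $v+b=\alpha z$ blocks. They are stacked into $\alpha$ tasks of $z$ blocks, with the direct blocks in the first task.

\emph{Step 3 (dense rows):} Stack $\bC_1,\dots,\bC_k$ and share the result as one secret with privacy $\alpha z$. Cut $\bA'$ into $N+1$ parts of height $\lceil m'/(N+1)\rceil$, padding with zeros, and share them with privacy $K-N-1$. Append one share of each kind to every partly trusted task.

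\emph{Step 4 (untrusted cluster):} Stack $\bB_1,\dots,\bB_k$ and the $zb$ coefficients of $g$. Pad the result with zeros to $\bar m$ rows and spread it over the untrusted cluster.

These tasks fit the prescribed sizes. For Step~4, note that
\[
k+zb=Nz-(N-\alpha+1-z)b\le Nz .
\]
In particular $k\tau\le\bar m$, so Step~3 adds at most $\theta^2\bar m+m'/(N+1)+1$ rows to a task. This is at most $m'/N$ for small $\delta$, because $m'\ge\theta\bar m\to\infty$ and $\theta\to0$. A partly trusted task thus has at most $z\tau+m'/N=\bar m/N$ rows. We pad it with zeros to that height.

\subsection{Guarantees of the scheme}

\begin{theorem}\label{thm:main}
Fix $q,N_1,N_2,\alpha',\alpha$ and $z$. There are constants $c>0$ and $\nu\in\mathbb N$ for which the following holds. Let $\delta\to0$ and $\delta^c\le\rho\to0$. Let $m\ge1/\delta$ be a multiple of $\nu N_1N_2$, and let $n\ge1$ be arbitrary.
\begin{enumerate}
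\item There is a scheme without a key, of density $\rho$ and with thresholds $(N_1,K)$, whose leakage satisfies
\[
\varepsilon\le(\kappa+o(1))\,mn\,\Lk(1-\rho).
\]
It tolerates $\alpha'-1$ untrusted and $\alpha-1$ partly trusted full stragglers.
\item If $\alpha z<(\alpha-1)(N_2-\alpha)$, then for all small $\delta$ this scheme has density $\delta^c$, and
\[
\varepsilon\le mn\exp(-\delta^{-c}).
\]
\item Every scheme of density $\rho$ that tolerates $\alpha-1$ partly trusted full stragglers and has $\Ent(W)=o(\delta mn)$ satisfies
\[
\varepsilon\ge(\kappa-o(1))\,mn\,\Lk(1-\rho).
\]
\end{enumerate}
\end{theorem}

The thresholds never exceed those in~\eqref{eq:oldK}. Indeed, the second number in~\eqref{eq:oldK} equals $\alpha(N-\alpha+1)+\binom{\alpha-1}{2}$, and the first is at least $\alpha'(N_1-\alpha'+1)\ge N_1$. For $N=100$, $\alpha=10$ and $z=5$, the threshold $K^t$ falls from $946$ to $151$.

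\begin{proof}
We first prove parts 1 and 2 for $\alpha\ge2$ and $z\le N-\alpha$. In this range $\kappa=b/N$.

The entries of the array $\bX$ are independent, and each is non-zero with probability at most $Nz\nu\delta$. Since $M\delta\le\delta^{1/2}$, a union bound shows that a segment is heavy with probability at most
\begin{equation}\label{eq:heavy}
(MNz\nu\delta)^{w+1}\le\exp(-w).
\end{equation}
Let $O$ be the set of heavy segments. By~\eqref{eq:scale},
\begin{equation}\label{eq:O}
\Ent(O)\le mn\,\hb(\exp(-w))\le mn\exp(-\delta^{-c}).
\end{equation}

\emph{Privacy:} The untrusted tasks are determined by the masks $\Omega_\cZ$ and by independent randomness. Lemma~\ref{lem:dec}(a) gives $\I(\bA;\bT^u)=0$.

Fix a coalition $\cZ$ and divide its view into three parts. Let $V_1$ contain its values of $f$ and its shares of $\bC$. Let $V_2$ contain its direct blocks, and $V_3$ its shares of $\bA'$. These parts are conditionally independent given $\bA$, so
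\begin{equation}\label{eq:three}
\I(\bA;\bT_\cZ)\le\I(\bA;V_1)+\I(\bA;V_2)+\I(\bA;V_3).
\end{equation}

To bound the first term, condition on $\bA$ and on the entire output of Lemma~\ref{lem:dec}. The following contributions to $V_1$ are then independent.
\begin{itemize}
\item The $\alpha z$ shares of $\bC$ are uniform.
\item The $zv$ values of $f_0$ are uniform on $\Omega_0$ and zero elsewhere.
\item For $\cZ'\ne\cZ$, the polynomial $f_{\cZ'}$ is a fixed function of $\bS_{\cZ'}+\bB_{\cZ'}$. This array is uniform on $\Omega_{\cZ'}$ and zero elsewhere.
\item The values of $f_\cZ$ are zero.
\end{itemize}
So the conditional law of $V_1$ depends only on the masks other than $\Omega_\cZ$. By Lemma~\ref{lem:dec}(b), the law of $V_1$ given $\bA$ depends only on $O$. Hence $\I(\bA;V_1)\le\Ent(O)$.

Suppose that $\alpha z<(\alpha-1)(N-\alpha)$. Then $b=0$, so $V_2$ is empty. Also $K-N-1=\alpha z$, so $V_3$ is independent of $\bA$. The leakage bound of part~2 follows from~\eqref{eq:O} and~\eqref{eq:three}.

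In general, $V_3$ depends on $\bA$ only through $\bA'$. Therefore
\[
\I(\bA;V_3)\le\Ent(\bA')\le2\theta mn(\hb(\delta)+\delta\ln q)=o(\delta mn).
\]
The part $V_2$ consists of $\tau n$ independent positions. At each of them the coalition sees a vector in $\F^{zb}$ plus noise, and the vector is non-zero with probability at most $zb\nu\delta$. Any $zb$ values of a uniform polynomial of degree less than $zb$ are jointly uniform. So the noise takes each value with probability at least $\rho'|\F|^{-zb}$. By~\eqref{eq:up} and $\tau z\nu\le m/N$,
\begin{align*}
\I(\bA;V_2)&\le\tau n\cdot zb\nu\delta\,\ln\big(|\F|^{zb}/\rho'\big)\\
&\le\kappa\,mn\,\delta\,\big(\ln(1/\rho)+O(1)\big).
\end{align*}
With~\eqref{eq:L}, these estimates give the leakage bound of part~1.

\emph{Sparsity:} The values of $f$ are supported on the union of the masks. By Lemma~\ref{lem:dec}(c) and~\eqref{eq:heavy}, their density is at most $2\Lambda\theta+\exp(-w)$. A direct block with its noise has density at most $\nu\delta+\rho'$. Step~3 occupies a fraction at most $m'/\bar m\le2\theta$ of the rows of a task. An untrusted task has density at most $N_1(2\Lambda\theta+\rho')$. Every task therefore has density at most $\rho/2+O(\theta)\le\rho$. If $b=0$, the terms containing $\rho'$ are absent, and the density is $O(\theta)\le\delta^c$.

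\emph{Straggler tolerance:} Any $N_1$ untrusted responses give all $\bB_j\bx$ and all $g(\zeta_i)\bx$. By~\eqref{eq:K}, any $K$ partly trusted responses give $\bA'\bx$ and all $\bC_j\bx$.

Suppose that these $K$ responses miss $u$ direct blocks. Then $u\le(\alpha-1)b$. This is clear if $b=0$. If $b>0$, then $K=\alpha(N-\alpha+1)$, so at least $N-\alpha+1$ workers have answered their first task. Since $K\ge N+v$, the number of values of $f$ in the answered tasks is
\begin{equation}\label{eq:count}
Kz-(Nb-u)\ge k+zv-\big((\alpha-1)b-u\big).
\end{equation}

Fix a row index in $[\tau]$. Let $\varphi$ be that coordinate of the polynomial $f\bx$, and let $y_i$ be that coordinate of $\bY_i\bx$. The chief knows the received values of $\varphi$ and the received $y_i$. By~\eqref{eq:par} and~\eqref{eq:f}, it also knows
\[
\varphi(\beta_{k_0+j})-\sum_i\Gamma_{j,i}y_i,\qquad j\in[(\alpha-1)b].
\]
This is a linear system in $(\varphi,y)$. We show that one $\bGam$ gives it full column rank for every pattern of responses.

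For a given pattern, let the first $u$ rows of $\bGam$ select the $u$ missing $y_i$, and let the other rows be zero. In a solution of the homogeneous system, $\varphi$ then vanishes at the received points and at $(\alpha-1)b-u$ of the points $\beta_j$. By~\eqref{eq:count} it has at least $k+zv$ roots. So $\varphi=0$, and then $y=0$. Thus some maximal minor of the system is a non-zero polynomial in the entries of $\bGam$, of degree at most $(\alpha-1)b\le\alpha N$. There are at most $2^{\alpha N}$ patterns. If $|\F|>\alpha N2^{\alpha N}$, the product of these minors is non-zero at some $\bGam$, which we fix.

The chief thus finds $f\bx$ and all $\bY_i\bx$, and then all $\bX_j\bx$ from~\eqref{eq:f}. Every step is linear with fixed coefficients, so the answered tasks decode without a key. The claim on full stragglers follows from $K\le\alpha(N-\alpha+1)$ and $N_1\le\alpha'(N_1-\alpha'+1)$.

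\emph{Remaining parameters:} If $\alpha=1$ or $z>N-\alpha$, the hypothesis of part~2 fails, and the pad of~\cite{XBW} suffices for part~1. Take $1-p=\rho/(2\nu N_1N)$. Over $\F$, both $\bB$ and $\bR$ then have density at most $\rho/(N_1N)$ for small $\delta$. Spread $\bB$ over the untrusted cluster. If $\alpha=1$, then $\kappa=z/N$, and we give one row block of $\bR$ to each partly trusted worker. If $z>N-\alpha$, then $\kappa=1$, and we spread $\bR$. In both cases $N\le K$ responses suffice, and $\varepsilon\le\kappa mn\Lk(p)$. Finally, $\Lk(p)=(1+o(1))\Lk(1-\rho)$ by~\eqref{eq:L}.

\emph{Optimality:} Part~3 is trivial if $\kappa=0$. Otherwise it follows from~\eqref{eq:L} and Lemma~\ref{lem:conv} below with $K'=\alpha(N-\alpha+1)$, for which $\kappa'=\kappa$.
\end{proof}

\begin{remark}
In the setting of part~2, the proof shows that a coalition's view has the same law for all inputs without a heavy segment. The chief can therefore make the leakage exactly zero by replacing the heavy segments with zeros and multiplying them itself. By~\eqref{eq:heavy}, they contain at most $mn\exp(-w)$ entries in expectation.
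\end{remark}

\begin{remark}
Decoding takes $O(m\log(1/\delta))$ field operations. The basis of $\cV$ consists of columns of a Kronecker power of a fixed matrix, so multiplication by $\bPsi$ costs $O(\tau\log M)$. All other steps solve $O(m)$ systems of constant size.
\end{remark}

\subsection{A matching lower bound}

List the partly trusted tasks worker by worker, each worker's tasks in their order. Every initial part of this list is a possible set of answered tasks. The next lemma places no limit on the size or density of the untrusted tasks.

\begin{lemma}\label{lem:conv}
Fix $q,N,\alpha,z$ and $K'\le\alpha N$, and suppose that
\[
\kappa'\triangleq1-\max\{0,K'-\alpha z\}/N>0 .
\]
Let $\bT$ be the stack of the first $K'$ tasks in the list. Suppose that $\bA=\bD\bT+\bD'$, where $\bD$ is a function of $W$ and $\bD'$ is a function of $(W,\bT^u)$. Suppose also that $\I(\bA;\bT^u)=0$, that $\Ent(W)=o(\delta mn)$, and that the partly trusted tasks have density at most $\rho$, where $\delta\le\rho\to0$. Then
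\[
\varepsilon\ge(\kappa'-o(1))\,mn\,\delta\ln(1/\rho).
\]
\end{lemma}

The idea is that on $\kappa'm$ rows the only protection is a pad that is nearly independent of $\bA$. Sparsity forces this pad to have small entropy, so its entries can be predicted one after another.

\begin{proof}
Let $\cZ=[z]$. The tasks in $\bT$ that are not held by $\cZ$ have $(1-\kappa')m$ rows in total. The left kernel of the corresponding columns of $\bD$ has dimension at least $\kappa'm$. Gaussian elimination gives a set $\cJ\subseteq[m]$ of size $\kappa'm$ and kernel vectors $\boldsymbol\pi_j$, $j\in\cJ$, such that the last non-zero coordinate of $\boldsymbol\pi_j$ is a one in position $j$. We choose them as functions of $W$.

Let $\bU\in\F_q^{m\times n}$ have row $j$ equal to $\boldsymbol\pi_j\bD'$ for $j\in\cJ$, and zero rows elsewhere. It is a function of $(W,\bT^u)$. For $j\in\cJ$,
\begin{equation}\label{eq:proj}
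\boldsymbol\pi_j\bA-\boldsymbol\pi_j\bD'=\boldsymbol\pi_j\bD\bT ,
\end{equation}
and the right side is a function of $(W,\bT_\cZ)$. So $\bU$ is also a function of $(W,\bA,\bT_\cZ)$. A matrix of density at most $\rho\le1/2$ has entropy at most $\hb(\rho)+\rho\ln q$ per entry. Hence
\[
\Ent(\bU\mid W)\le\Ent(\bA)+\Ent(\bT_\cZ)\le\xi mn,
\]
where $\xi=(1+\alpha)(\hb(\rho)+\rho\ln q)$.

Number the entries row by row as $A_i$ and $U_i$, $i\in[mn]$. Let $\hat U_i$ be a most likely value of $U_i$ given $(W,U_{<i})$. A distribution with largest probability $t$ has entropy at least $\ln(1/t)\ge1-t$. The chain rule thus gives
\begin{equation}\label{eq:pred}
\sum_i\Pr\{\hat U_i\ne U_i\}\le\Ent(\bU\mid W)\le\xi mn .
\end{equation}

If the row of entry $i$ is in $\cJ$, let $E_i$ be the indicator of $\hat U_i=U_i$, and let $F_i$ be the indicator of $A_i-U_i+\hat U_i\ne0$. Otherwise put $E_i=F_i=0$. The variable $E_i$ is a function of $(W,\bT^u)$. For an entry in a row of $\cJ$, equation~\eqref{eq:proj} and the shape of $\boldsymbol\pi_j$ show that $A_i-U_i$ is a function of $(W,\bT_\cZ,A_{<i})$. Applying this to the earlier entries shows the same for $U_{<i}$. So $F_i$ is a function of $(W,\bT_\cZ,A_{<i})$. Since the $A_i$ are independent, the chain rule yields
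\begin{align*}
\textstyle\sum_i\I(A_i;E_i)&\le\I(\bA;W,\bT^u)\le\Ent(W),\\
\textstyle\sum_i\I(A_i;F_i)&\le\I(\bA;W,\bT_\cZ)\le\varepsilon+\Ent(W).
\end{align*}

Let $(a,E,F)$ be $(A_i,E_i,F_i)$ at an independent uniform index $i$. As $a$ is independent of the index,
\begin{equation}\label{eq:single}
\I(a;E)=o(\delta),\qquad\I(a;F)\le\frac{\varepsilon}{mn}+o(\delta).
\end{equation}
By~\eqref{eq:pred}, $\Pr\{E=1\}\ge\kappa'-\xi$ and $\Pr\{F=1\}\le\delta+\xi$. By~\eqref{eq:kl}, \eqref{eq:single} and Pinsker's inequality, $\Pr\{E=1\mid a\ne0\}\ge\kappa'-o(1)$. The events $E=1$ and $a\ne0$ together imply $F=1$. Now~\eqref{eq:low} gives
\[
\I(a;F)\ge\delta(\kappa'-o(1))\ln\frac1{\delta+\xi}-\delta\ln2 .
\]
Since $\delta+\xi=O(\rho\ln(1/\rho))$, the claim follows from~\eqref{eq:single}.
\end{proof}

\begin{remark}
For $K'=N+\alpha z-1$ we have $\kappa'=1/N$. So the threshold $K=N+\alpha z+1$ in part~2 of Theorem~\ref{thm:main} is within one of the smallest that permits such density and leakage.
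\end{remark}

\begin{remark}
If $m=o(\delta n)$, the lower bound holds for every decoder that computes $\bA\bx$ without error, for all $\bx$, from the key, $\bx$ and the responses. For each value of $(W,\bT^u)$, fix one possible pair $(\bA^\circ,\bT^\circ)$. If $(\bT-\bT^\circ)\bx=0$, the decoder has the same input in both cases, so $(\bA-\bA^\circ)\bx=0$. Hence $\bA-\bA^\circ=\bD(\bT-\bT^\circ)$ for some $\bD$. Appending $\bD$ to the key adds entropy $O(m^2)=o(\delta mn)$, and Lemma~\ref{lem:conv} applies.
\end{remark}

\subsection{Approaching the sparsity of the input}\label{sec:many}

Every scheme without a key satisfies
\[
\Ent(\bA)=\Ent(\bA\mid\bT^u)\le\alpha mn(\hb(\rho)+\rho\ln q)
\]
when $\rho\le1/2$. For fixed $q$ and $\alpha$, this forces $\rho=\Omega(\delta)$. A growing cluster comes close to this limit. We replace Lemma~\ref{lem:split} by a rate bound for lifted codes. Such bounds are due to~\cite{GKS} for lines and to~\cite{LN} for plane curves, and we include a proof of the version we need.

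\begin{lemma}\label{lem:lift}
Fix $d$ and $z$, let $r$ be a power of $\chi$, and let $\cG=\F_r\times\F_r^d$. A \emph{curve} is a set $\{(t,\phi(t)):t\in\F_r\}$, where the $d$ coordinates of $\phi$ are polynomials of degree at most $z$. The span $\cV\subseteq\F^\cG$ of the indicator vectors of all curves has dimension $o(|\cG|)$ as $r\to\infty$.
\end{lemma}

\begin{proof}
The rank of a zero-one matrix depends only on the characteristic, so we may work over $\F_r$. Write $r=\chi^u$ and fix $\ell$ with $\chi^\ell\ge1+dz$. The monomials $t^{a_0}y_1^{a_1}\cdots y_d^{a_d}$ with $0\le a_i<r$ form a basis of the functions on $\cG$. Call a monomial good if, for some $0\le j<u-\ell$, the base-$\chi$ digits $j,\dots,j+\ell$ of all the $a_i$ vanish. Considering disjoint windows of digits shows that the fraction of monomials that are not good is at most
\[
\big(1-\chi^{-(\ell+1)(d+1)}\big)^{\lfloor u/(\ell+1)\rfloor}\to0 .
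\]
It remains to show that a good monomial sums to zero on every curve.

Its restriction to a curve has the form $f_1(t)f_2(t)^{\chi^{j+\ell+1}}$, with $\deg f_1\le(1+dz)(\chi^j-1)<\chi^{j+\ell}$. So digit $j+\ell$ is zero in every exponent that occurs. These exponents are at most $\chi^\ell(r-1)$. For such an exponent $a$, the sum $\sum_{t\in\F_r}t^a$ vanishes unless $a=i(r-1)$ with $1\le i\le\chi^\ell$. But $i(r-1)=(i-1)r+(r-i)$ has all of its digits $\ell,\dots,u-1$ equal to $\chi-1$, so it does not occur.
\end{proof}

\begin{theorem}\label{thm:many}
Fix $q$, $z$, $\alpha\ge2$ and $0<\eta\le1$. Let $\delta$ be sufficiently small, let $N_2\ge\delta^{-\eta}$, and let $m\ge N_2\delta^{-2}$ be a multiple of $N_2$. There is a scheme without a key that uses only the partly trusted cluster, has threshold $K^t=\alpha(N_2-\alpha+1)$ and density $\delta^{1-\eta}$, and satisfies $\varepsilon\le mn\exp(-\delta^{-\eta/4})$.
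\end{theorem}

\begin{proof}
Let $d=\lceil2/\eta\rceil$, and let $r$ be the smallest power of $\chi$ with $r^d\ge1/\delta$. Then $r^d\le\chi^d/\delta$ and $\delta^{-\eta/3}\le r=O(\delta^{-\eta/2})$. With $\cG$ and $\cV$ from Lemma~\ref{lem:lift}, choose $\cI\subseteq\cG$ such that $\F^\cG=\F^\cI\oplus\cV$. Then $|\cI|=(1-o(1))r^{d+1}$. Let $\Phi$ be the projection onto $\F^\cI$ along $\cV$.

Put $\lambda=4(z+\alpha)$ and $k=\alpha(\lambda-z-\alpha+1)\ge3\lambda/2$. Choose a constant $\nu$ with $|\F|\ge k+\alpha\lambda$. Form $\lfloor N/(\lambda r)\rfloor$ disjoint teams. Each team consists of $r$ committees of $\lambda$ workers, indexed by $\F_r$. Divide each task into $\lfloor m/(\nu Nr^d)\rfloor$ slots of $r^d$ rows over $\F$. To every pair of a team and a slot index, assign $k|\cI|$ rows of $\bA$ over $\F$. This accommodates $(1-o(1))(k/\lambda)m/\nu$ rows, which is enough. Unused space is filled with zeros.

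Each column of the assigned rows is a segment $\boldsymbol a\in(\F^k)^\cI$, and we treat the segments independently. Put $w=2k\nu\chi^dr$, and call a segment heavy if it has more than $w$ non-zero entries. The expected number of non-zero entries is at most $w/2$. By the Chernoff bound, a segment is heavy with probability at most $\exp(-w/6)\le\exp(-r/3)$.

Write a light segment as $\sum_{i=1}^wa_i\be_{(t_i,y_i)}$, allowing $a_i=0$. For each $i$, independently draw a uniform $\phi_i$ of degree at most $z$ with $\phi_i(t_i)=y_i$. Put
\[
\boldsymbol s=-\sum_{i=1}^wa_i\sum_{t\ne t_i}\be_{(t,\phi_i(t))}.
\]
Then $\Phi\boldsymbol s=\boldsymbol a$. The mask $\Omega_t\subseteq\F_r^d$ contains one point for each $i$. This point is $\phi_i(t)$ if $t\ne t_i$, and a fresh uniform point if $t=t_i$. For a heavy segment, put $\boldsymbol s=\boldsymbol a$ and $\Omega_t=\F_r^d$ for all $t$.

For each $y\in\Omega_t$, share the $k$ components of $\boldsymbol s_{(t,y)}$ with privacy $\alpha z$ among the $\alpha\lambda$ tasks of committee $t$. The shares are placed in row $y$ of the slot, in the column of the segment. The other rows of the slot are zero in that column.

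\emph{Privacy:} A coalition meets at most $z$ committees and holds at most $\alpha z$ tasks in each. Given $\bA$, the curves and the masks, its shares are uniform on the masks of those committees. In a light segment, the points placed in any $z$ masks are independent and uniform. So the law of the view given $\bA$ depends only on the set of heavy segments. Hence $\varepsilon\le mn\,\hb(\exp(-r/3))\le mn\exp(-\delta^{-\eta/4})$.

\emph{Sparsity:} Every task has density at most $w/r^d+\exp(-r/3)=O(\delta^{1-\eta/2})$, which is at most $\delta^{1-\eta}$ for small $\delta$.

\emph{Straggler tolerance:} At most $\alpha(\alpha-1)$ responses are missing. Every committee therefore returns at least $\alpha\lambda-\alpha(\alpha-1)=k+\alpha z$ of them. The chief interpolates in each committee and applies $\Phi$. These maps are linear and are the same for all columns, so they yield $\bA\bx$.
\end{proof}

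\section{Conclusion and Open Directions}

For a fixed field, fixed clusters and very sparse inputs with enough rows, we determined the first-order leakage in the model of~\cite{XBW}, under linear decoding with a short key and at task densities $\delta^c\le\rho\to0$. The factor in~\eqref{eq:old} is optimal exactly when $\alpha=1$ or $z>N_2-\alpha$. When $\alpha z<(\alpha-1)(N_2-\alpha)$, the redundancy already provided against stragglers suffices to make the leakage per entry exponentially small.

Our exponent is $c=1/(15M_0\ln M_0)$, with $M_0=\chi^{4\Lambda}$ and $\Lambda=1+\binom{N_2}{z}$. We do not know the best exponent for a fixed cluster, or whether the exponent $1-\eta$ of Theorem~\ref{thm:many} can be reached with a number of workers independent of $\delta$. The exact trade-off at a fixed input density also remains open.

\end{document}
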